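\documentclass[12pt]{article}

\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\newtheorem{open}{Open Problem}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\MC}{\textup{\textsc{Max-CSP}}}
\newcommand{\MS}{\textup{\textsc{Max-Sur-CSP}}}
\newcommand{\Val}{\mathit{Val}}
\newcommand{\Opt}{\mathit{Opt}}
\newcommand{\exc}{\operatorname{exc}}

\begin{document}
\title{Every NP Search Problem Occurs at the Approximation Threshold of a Maximum Surjective CSP Without Repeated Constraints}
\author{Claude}
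\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The approximation threshold of a maximization problem is the supremum of the ratios achievable in polynomial time. Bach and Zhou proved that the maximum surjective constraint satisfaction problem \MS$(\B)$ has the same threshold as \MC$(\B)$, and asked whether the threshold itself can be achieved. We show that this task can have the complexity of any problem in NP. For every rational $r\in(0,1)$ and every NP search problem $\Pi$, we construct a finite structure $\B$ such that \MC$(\B)$ has a polynomial-time $r$-approximation algorithm, every larger ratio is NP-hard, and $r$-approximating \MS$(\B)$ is polynomial-time equivalent to $\Pi$. As in the work of Bach and Zhou, instances are relational structures, so constraints are neither weighted nor repeated; our reduction to $\Pi$ depends on this. In this model there is therefore no complexity dichotomy at the threshold unless P${}={}$NP. There is also a fixed template whose threshold is achieved on all instances in quantum polynomial time, but not in classical polynomial time unless factoring is easy.
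\end{abstract}

\section{Introduction}

A finite relational structure $\B$ defines the decision problem CSP$(\B)$ and the optimization problem \MC$(\B)$, in which one maps an input structure to $\B$ so as to satisfy as many constraints as possible. Both families are known for their regular behavior. Each CSP$(\B)$ is in P or NP-complete \cite{Bulatov,ZhukCSP}, and each \MC$(\B)$ is solvable exactly in polynomial time or NP-hard \cite{TZ}. Under the unique games conjecture, the approximation threshold of \MC$(\B)$ is the integrality gap of a semidefinite program: smaller ratios can be achieved in polynomial time and larger ones are NP-hard \cite{Raghavendra,RS}. A proof of the conjecture has recently been announced \cite{UGT}; we do not use it.

The problem \MS$(\B)$, in which the map must be surjective, was introduced by Bach and Zhou \cite{BZ}. They proved that an $r$-approximation algorithm for \MS$(\B)$ gives one for \MC$(\B)$, and that the converse holds with an arbitrarily small loss in the ratio. The two problems thus have the same threshold $r_0$, and $r_0$ is the only ratio at which they can differ. The first open problem of \cite{BZ} asks what happens there.

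Later work concerns exact optimization, that is, the case $r_0=1$. Bach and Zhou already gave NP-hard examples for this case. Uppman \cite{Uppman} proved a dichotomy on the Boolean domain, Fulla, Uppman and \v{Z}ivn\'y \cite{FUZ} extended it to valued constraints, and Matl and \v{Z}ivn\'y \cite{MZ} found tractable classes on larger domains. Zhuk \cite{ZhukRainbow} proved that the No-Rainbow problem is NP-hard. We know of no earlier answer for $r_0<1$.

In this article we show that, for $r_0<1$, every complexity in NP occurs.

\begin{theorem}\label{main}
Let $r\in(0,1)$ be rational and let $\Pi$ be an NP search problem. There is a finite structure $\B$ with the following properties, where instances are relational structures and so have no weighted or repeated constraints.
\begin{enumerate}
\item \MC$(\B)$ has a polynomial-time $r$-approximation algorithm, and approximating it with any fixed ratio larger than $r$ is NP-hard.
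\item Finding an $r$-approximate solution of \MS$(\B)$ is equivalent to $\Pi$ under deterministic polynomial-time Turing reductions.
\end{enumerate}
\end{theorem}

Unless P${}={}$NP, the first statement says that $r$ is the threshold, and that it is achieved when surjectivity is not required. The second statement makes no promise about the input, such as a degree bound or a prescribed shape. With Ladner's theorem \cite{Ladner}, it rules out a dichotomy at the threshold in this model, assuming only P${}\neq{}$NP. With Shor's algorithm \cite{Shor}, it gives a fixed template for which quantum algorithms achieve a worst-case ratio that classical algorithms cannot achieve, provided that factoring is classically hard. The templates of Theorem~\ref{main} have large domains. We also give a simple Boolean template with $r=1/2$ for which the surjective problem is NP-hard at the threshold, with or without weights.

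The idea of the proof is as follows. It is always easy to satisfy a fraction $r$ of the constraints, and surjectivity costs a few constraints more. We design $\B$ so that an instance lets us win these constraints back unless it is almost exactly a disjoint union of space-time diagrams of a fixed Turing machine. On such a diagram, the only way to win them back is to solve the instance of $\Pi$ written in its first row.

Several ingredients are borrowed. Feder and Vardi \cite{FV} used computations on grids to show that certain logical extensions of CSP capture NP, and Larrauri \cite{Larrauri} used tilings to encode search problems in the rounding of relaxations of promise CSPs. Szegedy \cite{Szegedy} combined factoring with the PCP theorem to obtain a quantum advantage in approximation on a special family of instances. Our main task is to make a fixed template handle \emph{all} instances, although its constraints have no direct means of rejecting a malformed one.

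Section 2 contains the definitions, and Section 3 treats the Boolean example. Section 4 encodes computations as networks with local rules, and Section 5 builds $\B$ from these rules. The lower bounds are proved in Section 6 and the algorithms are given in Section 7. Section 8 draws the consequences, and Section 9 lists some open problems.

\section{Preliminaries}

Let $\B$ be a finite structure with domain $B$ and a finite relational signature. An \emph{instance} is a finite structure $\A$ with the same signature. Its elements are called \emph{variables}, and the elements of $B$ are called \emph{labels}. A \emph{constraint} is a relation symbol $R$ together with a tuple of $R^{\A}$. We write $n$ for the number of variables and $m$ for the number of constraints. An \emph{assignment} is a map $h:A\to B$, and $\Val(h)$ is the number of constraints it preserves. \MC$(\B)$ asks to maximize $\Val(h)$. \MS$(\B)$ asks to maximize it over surjective assignments, and assumes $n\geq|B|$. We write $\Opt$ for the optimum of the problem under discussion.

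\begin{definition}
A solution $h$ is \emph{$r$-approximate} if $\Val(h)\geq r\cdot\Opt$. When $r$ is fixed, the \emph{excess} of $h$ on $\A$ is
$$\exc_{\A}(h)=\Val(h)-rm.$$
\end{definition}

A solution with nonnegative excess is $r$-approximate. Adding or deleting one constraint changes the excess by at most 1.

\begin{definition}
An \emph{NP search problem} $\Pi$ is given by a polynomial-time decidable relation between words $x$ and \emph{witnesses} of length polynomial in $|x|$. The task is to output a witness for $x$ whenever one exists.
\end{definition}

\begin{example}
Finding a satisfying assignment of a formula, an isomorphism between two graphs, or the prime factorization of an integer are NP search problems.
\end{example}

We use the PCP theorem \cite{AS,ALMSS} in its witness-preserving form.

\begin{theorem}[PCP theorem]\label{pcp}
There is a constant $\rho<1$ such that, for every NP search problem, the following can be done in polynomial time:
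\begin{enumerate}
\item given $x$, compute a 3-CNF formula $\varphi_x$;
\item given $x$ and a witness, compute an assignment satisfying $\varphi_x$;
\item given $x$ and an assignment satisfying more than a fraction $\rho$ of the clauses of $\varphi_x$, compute a witness for $x$.
\end{enumerate}
\end{theorem}

The third statement is obtained, for example, by applying a PCP of proximity \cite{BGHSV} to an encoding of the witness in an efficiently decodable error-correcting code. We regard a clause as an ordered triple of literals. After increasing $\rho$, we may assume that the clauses are distinct, that every variable occurs in a clause, and that the first clause is $y_1\vee\neg y_1\vee y_1$. When the search problem is satisfiability, we write $\varphi^{\rm sat}_\psi$ for the formula obtained from an input formula $\psi$.

We also need the low-degree argument of Bach and Zhou \cite[Section 3]{BZ}.

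\begin{lemma}\label{crude}
Suppose that all arities are at most $a$. Any assignment can be made surjective in polynomial time with a loss of at most $a|B|m/n$ in value.
\end{lemma}

\begin{proof}
Map the $|B|$ variables that occur in the fewest constraints bijectively onto $B$.
\end{proof}

\section{The threshold on the Boolean domain}

We begin with a short proof that surjectivity alone can make a threshold $r_0<1$ unachievable.

\begin{theorem}\label{boolean}
There is a Boolean structure $\B$ such that \MC$(\B)$ has a polynomial-time $1/2$-approximation algorithm, every larger ratio is NP-hard, and $1/2$-approximating \MS$(\B)$ is NP-hard. This remains true if constraints may be weighted or repeated.
\end{theorem}

\begin{proof}
Choose $t\geq2$ with $\rho^{t-1}<1/2$. A pattern $\sigma$ of $3t$ signs describes $t$ clauses on $3t$ arguments. For each $\sigma$ and each $z\in\{0,1\}$, let $R_{\sigma,z}\subseteq\{0,1\}^{6t}$ consist of the constant tuple $(z,\dots,z)$ and of all tuples $(a_1,1-a_1,\dots,a_{3t},1-a_{3t})$ such that $(a_1,\dots,a_{3t})$ satisfies these clauses. On any instance, one of the two constant assignments satisfies at least half of the constraints, or half of their weight.

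Given $\psi$, take two variables $y_i,y_i'$ for each variable $y_i$ of $\varphi^{\rm sat}_\psi$. For every $t$-tuple of clauses, with sign pattern $\sigma$, impose both $R_{\sigma,0}$ and $R_{\sigma,1}$ on the corresponding pairs. If $\psi$ is satisfiable, a surjective assignment satisfies all constraints.

Suppose that $\psi$ is unsatisfiable, and fix an assignment. Let $\alpha\leq\rho$ be the fraction of clauses that are satisfied and have $y_i'=1-y_i$ for each of their variables. Let $\gamma_z$ be the fraction of clauses whose three pairs all equal $(z,z)$. Then $\alpha+\gamma_0+\gamma_1\leq1$, and the fraction of satisfied constraints is
$$\alpha^t+\frac{\gamma_0^t+\gamma_1^t}{2}\;\leq\;\frac{\alpha+\gamma_0+\gamma_1}{2}\;\leq\;\frac12.$$
So ratios above $1/2$ are NP-hard for \MC$(\B)$. Equality throughout requires $\gamma_0=1$ or $\gamma_1=1$, and then the assignment is constant. Hence every surjective assignment satisfies less than half of the constraints, and a $1/2$-approximate solution of \MS$(\B)$ decides whether $\psi$ is satisfiable.
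\end{proof}

In this example an instance can contain any formula. To obtain the complexity of a given problem $\Pi$, we must arrange that only the formulas $\varphi_x$ coming from $\Pi$ cause difficulty.

\section{Networks with local rules}

From now on $r$ and $\Pi$ are fixed. Choose integers $p,N,t$ with
$$r=p/N,\qquad 7\leq p\leq N-2,\qquad N\rho^{t-1}<1,$$
and put $q=3t$ and $k=q+6$. This section describes the formulas $\varphi_x$ by local rules on objects in which each element has at most one list of pointers.

Let $C$ be a finite set of \emph{colors}. Each color specifies a pattern of $q$ signs and a set of \emph{open} directions in $\{1,2,3,4\}$. We read the four directions as left, right, down and up.

\begin{definition}
A \emph{network} on a finite set $V$ has a subset of $V$ whose members are called \emph{cells}. Each cell $v$ has a color $c(v)$ and pointers $f_1(v),\dots,f_k(v)\in V$. We put $f_0(v)=v$ and call $(f_0(v),\dots,f_k(v))$ the \emph{tuple} of $v$. The \emph{neighbors} of $v$ are the elements $f_i(v)$ with $i$ open in $c(v)$. Its \emph{targets} are $f_7(v),\dots,f_k(v)$. Its \emph{guard} is the list of $t$ clauses formed by its targets and the signs of its color.
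\end{definition}

\begin{definition}
A \emph{rule system} imposes two kinds of conditions on a cell $v$.
\begin{itemize}
\item[(R1)] The color $c(v)$ lies in a prescribed set, and $f_j(v)=f_l(v)$ for all $(j,l)$ in a list determined by $c(v)$.
\item[(R2)] For each open direction $i$, the element $u=f_i(v)$ is a cell, the pair $(c(v),c(u))$ lies in a set determined by $i$, and $f_j(u)=f_l(v)$ for all $(j,l)$ in a list determined by $i$ and $c(v)$.
\end{itemize}
A cell is \emph{faulty} if it violates one of these conditions.
\end{definition}

\begin{definition}
A nonempty set of cells \emph{carries} a formula $\varphi$ if the variables of $\varphi$ are identified with distinct cells of the set, every guard in the set is a $t$-tuple of clauses of $\varphi$, and all these $t$-tuples occur equally often.
\end{definition}

\begin{lemma}\label{rules}
There are a set of colors and a rule system with the following properties.
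\begin{enumerate}
\item[(a)] If $u$ is a neighbor of a non-faulty cell $v$, then $u$ is a cell, $u\neq v$, and $v$ is a neighbor of $u$.
\item[(b)] In a network with $n$ elements and $\Delta$ faulty cells, at most $n/2+2q\Delta$ elements are targets.
\item[(c)] If no cell is faulty, the cells can be partitioned into parts, each of which has more than $N^2$ cells and carries $\varphi_x$ for some $x$. The parts, the words $x$ and the identifications can be found in polynomial time.
\item[(d)] Given $x$, one can build in polynomial time a network without faulty cells that carries $\varphi_x$. It has at least $|x|$ elements, all of them cells.
\item[(e)] Given a formula $\psi$, one can build in polynomial time a network that carries $\varphi^{\rm sat}_\psi$ and has at least $|\psi|$ cells, exactly one of them faulty.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $L=\max\{2q,N^2+1\}$.

\medskip\noindent\emph{The machine.} We use a deterministic one-tape Turing machine that keeps two sets of $q$ markers on extra tracks. Its state declares one set active and specifies a pattern of $q$ signs. Identify $y_i$ with the $i$-th tape square. A configuration then \emph{displays} $t$ clauses, formed by the positions of the active markers and by the signs. Initially all markers are on the first square, and the display consists of $t$ copies of $y_1\vee\neg y_1\vee y_1$.

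On input $x$, the machine runs through one phase for each $t$-tuple of clauses of $\varphi_x$, in lexicographic order. During a phase it displays that tuple, computes the next one, and places the inactive markers accordingly. It then changes the active set and the signs in a single step. We clock the phases so that they all contain the same number of configurations. This number is polynomial in $|x|$ and at least $|x|+L$. The machine halts at the end of the last phase. It also has a second start state, never entered during a run, from which it treats its input as a formula $\psi$ and displays $\varphi^{\rm sat}_\psi$ in the same way.

\medskip\noindent\emph{The colors.} Take the standard encoding of this machine by tiles, with a direction closed exactly on the corresponding side of a rectangle. The correctly tiled rectangles are the space-time diagrams of complete runs, from either start state, on any input and with any sufficient width. Time runs upwards. Each tile also records the active markers on its square and the sign pattern of its row. A color is such a tile together with three further layers, all checked between adjacent cells.
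\begin{itemize}
\item The parity of the row, and the column number modulo $L$. The column number is $0$ on the left side and $L-1$ on the right side.
\item Two binary counters, with their carries. Each row holds a number that increases by one, without overflow, from that row to the next. Each column holds a number that increases in the same way.
\item A tile from a fixed set of Wang tiles that tiles the plane but has no doubly periodic tiling \cite{Berger}.
\end{itemize}

\medskip\noindent\emph{The rules.} Suppose that direction $i$ is open at $v$, and let $u=f_i(v)$. We require that $u$ is a cell whose color matches that of $v$, that the opposite direction is open at $u$ and points back to $v$, and that each of the two perpendicular directions is open at $u$ exactly when it is open at $v$. If right and up are both open at $v$, we require
$$f_4(f_2(v))=f_5(v)=f_2(f_4(v)).$$
Vertical neighbors must have the same pointer $f_6$, and $f_6(v)=v$ if down is closed. Horizontal neighbors must have the same list of targets, and $f_{6+j}(v)=f_6(v)$ if the color of $v$ shows the $j$-th active marker. Finally, (R1) forbids the colors that show the head in the second start state at the bottom left corner.

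\medskip\noindent\emph{Verification.} Property (a) follows from the back pointers and the first layer.

For (b), start at any cell and move left until a faulty cell or a cell with column number $0$ is reached. The targets do not change along the way. So there are at most $q(n_0+\Delta)$ targets, where $n_0$ is the number of cells with column number $0$. From each of these $n_0$ cells, move right until a faulty cell or the column number $L-1$ is reached. These walks are disjoint, because each step can be reversed by a back pointer and the column number counts the steps. Each walk has $L$ cells or ends at a faulty cell. Hence $n_0\leq n/L+\Delta$, which gives (b).

For (c), consider a connected component under the neighbor relation. The moves right and up are commuting partial injections, and their orbits are paths or cycles, which we call rows and columns. Where it is defined, the move up maps a row isomorphically onto a row. So either all rows of the component are cycles, or they are all paths of the same length. The same holds for columns.

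If both rows and columns were cycles, the third layer would lift to a doubly periodic tiling of the plane. If the rows were paths and the columns cycles, the number held by a row would increase forever as we move up. The opposite case is excluded by the other counter. Thus rows and columns are paths, and the distances to the left and bottom sides identify the component with a rectangle.

This rectangle has width at least $L$. It is the diagram of a complete run from the first start state, on the word $x$ written in its bottom row. The pointer $f_6$ leads to the bottom cell of the column, so the guard of each cell is the tuple displayed in its row. Therefore the component carries $\varphi_x$.

For (d), take the diagram of the run on $x$, and let its width be the least multiple of $L$ that is at least its height. The three layers can be added to this rectangle. Let every pointer not determined by the rules lead to its own cell. For (e), do the same with the second start state; only the bottom left cell is faulty.
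\end{proof}

A \emph{partial valuation} gives each element of a network a value in $\{0,1,*\}$. A guard is \emph{touched} if one of its targets has a value other than $*$. It \emph{holds} if all its targets have values in $\{0,1\}$ and all its $t$ clauses are true.

\begin{lemma}\label{guards}
Let a set of cells carry $\varphi$. Take a partial valuation which, with $*$ read as $0$, satisfies at most a fraction $\rho$ of the clauses. Let $H$ and $T$ be the numbers of cells of the set whose guard holds and whose guard is touched. Then $NH\leq T$, with strict inequality if $T>0$.
\end{lemma}

\begin{proof}
Let $\alpha\leq\rho$ be the fraction of clauses that are true and have no variable with value $*$. A fraction $\alpha^t$ of the guards hold, and at least a fraction $\alpha$ are touched. If $\alpha>0$, then $N\alpha^t\leq N\rho^{t-1}\alpha<\alpha$. If $\alpha=0$, then $H=0$.
\end{proof}

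\section{The template}

We now turn the rule system into a structure $\B$. Put
$$J=2(N-1),\qquad D_0=6N^3J,\qquad g=2(D_0+J).$$
A cell will be represented by $Ng$ constraints, of which $pg$ are normally satisfied. We first specify when a cell may satisfy more or fewer.

\subsection{Signals and budgets}

A \emph{signal} has four components:
\begin{itemize}
\item a \emph{bit};
\item a \emph{value} in $\{0,1,*\}$;
\item an \emph{alarm}, which is on or off;
\item a \emph{claim}, which is absent, or is the symbol $\bot$, or belongs to $C\times\{0,1\}^{k+1}$.
\end{itemize}
A signal is \emph{quiet} if its value is $*$, its alarm is off and its claim is absent.

Suppose that every element of a network has a signal. The \emph{true claim} of a cell consists of its color and the bits along its tuple. The true claim of any other element is $\bot$. A cell \emph{lies} if it makes a claim other than its true claim. A cell \emph{sees a fault} if it fails the following test: check (R1) and (R2), comparing bits instead of elements, and taking the colors and bits of each neighbor's tuple from that neighbor's claim. Here $\bot$ means that the neighbor is not a cell, and neighbors without a claim are skipped.

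Equal elements have equal bits. So a non-faulty cell can see a fault only if one of its neighbors lies. The \emph{score} of a cell is
\begin{align*}
w={}&[\text{its alarm is on and it sees a fault}]\\
&-4\,[\text{it lies and one of its neighbors has its alarm on}],
\end{align*}
where $[\,\cdot\,]$ is 1 for a true statement and 0 for a false one. Its \emph{budget} is
$$b=\begin{cases}N&\text{if its guard holds,}\\ p+w-[\text{its guard is touched}]&\text{otherwise.}\end{cases}$$

A \emph{view} is a color together with $k+1$ signals. The view of a cell consists of its color and the signals along its tuple. The state of the guard, the score and the budget depend only on the view. We write $b(\pi)$ for the budget of a view $\pi$, and note that $2\leq b(\pi)\leq N$.

\subsection{Labels and relations}

Let $S=\mathbb{Z}_{N-1}\times\{1,\dots,g\}$, and call its elements \emph{slots}. Every label has a signal and a \emph{plan}, which is a map $\lambda$ from views to subsets of $S$. There are three kinds of labels.
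\begin{itemize}
\item There is an \emph{ordinary} label for every signal and every plan satisfying $|\lambda(\pi)|=(b(\pi)-1)g$ for all $\pi$.
\item There are $J$ \emph{shift} labels, one for each of the two quiet signals and each $j\in\mathbb{Z}_{N-1}$. Here $\lambda(\pi)=\{j+1,\dots,j+p\}\times\{1,\dots,g\}$ if the guard in $\pi$ is untouched, and $\lambda(\pi)=\emptyset$ otherwise.
\item There are $J$ \emph{weak} labels. They share one quiet signal and one plan, with $\lambda(\pi)=S$ if the guard in $\pi$ holds, and $|\lambda(\pi)|=(b(\pi)-1)g-1$ otherwise.
\end{itemize}
The structure $\B$ has the following relations.
\begin{itemize}
\item The unary symbols $U_1,\dots,U_g$ all denote the set of ordinary and weak labels.
\item The unary symbol $Z$ denotes the set of ordinary and shift labels.
\item For $s\in S$ and $c\in C$, the relation $R_{s,c}$ has arity $k+1$. It contains $(\ell_0,\dots,\ell_k)$ if $s\in\lambda(\pi)$, where $\lambda$ is the plan of $\ell_0$ and $\pi$ consists of $c$ and the signals of $\ell_0,\dots,\ell_k$.
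\end{itemize}

The \emph{bundle} of a cell $v$ consists of the $Ng$ constraints
$$U_1(v),\dots,U_g(v)\quad\text{and}\quad R_{s,c(v)}(f_0(v),\dots,f_k(v))\ \text{ for } s\in S.$$
For a network $\G$, let $\A(\G)$ be the instance whose variables are the elements of $\G$ and whose constraints are those of all the bundles. If $v$ has budget $b$ under an assignment, the number of satisfied constraints in its bundle is
\begin{equation}\label{count}
\begin{cases}
gb&\text{if its label is ordinary,}\\
gb-[\text{its guard does not hold}]&\text{if its label is weak,}\\
gb\cdot[\text{its guard is untouched}]&\text{if it has a shift label.}
\end{cases}
\end{equation}
In the last case we used that a cell with a quiet signal and an untouched guard has budget $p$.

\section{Inapproximability at the threshold}

This section proves both lower bounds in Theorem~\ref{main}. They rest on the fact that false alarms never pay.

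\begin{lemma}\label{upper}
Let $\G$ have $\Delta$ faulty cells, and let $h$ be an assignment. Let $H$ and $T$ be the numbers of cells whose guard holds and whose guard is touched. Let $W$ be the number of cells that have a weak label and whose guard does not hold. Then
$$\exc_{\A(\G)}(h)\leq g(\Delta+NH-T)-W.$$
\end{lemma}

\begin{proof}
Suppose that a non-faulty cell $v$ has its alarm on and sees a fault. Then some neighbor $u$ lies. By Lemma~\ref{rules}(a), $v$ is a neighbor of $u$, so the score of $u$ contains the term $-4$. At most four cells $v$ are charged to $u$ in this way. Hence the scores sum to at most $\Delta$.

Every cell satisfies
$$b-p\leq w+N\,[\text{its guard holds}]-[\text{its guard is touched}].$$
This is an equality if the guard does not hold, and otherwise it follows from $w\geq-4$ and $p\geq7$. A fraction $r$ of a bundle is $pg$ constraints, so the lemma follows by summing \eqref{count} over all cells.
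\end{proof}

\begin{proposition}\label{above}
For every $\epsilon>0$, it is NP-hard to find an $(r+\epsilon)$-approximate solution of \MC$(\B)$.
\end{proposition}

\begin{proof}
Given $\psi$, take the instance $\A(\G)$ for the network $\G$ of Lemma~\ref{rules}(e). If $\psi$ is satisfiable, choose ordinary labels whose values satisfy $\varphi^{\rm sat}_\psi$. All guards hold, so $\Opt=m$. If $\psi$ is unsatisfiable, Lemmas~\ref{guards} and~\ref{upper} give $\Opt\leq rm+g$. Since $m\geq|\psi|$, this is less than $(r+\epsilon)m$ for all but finitely many $\psi$.
\end{proof}

\begin{proposition}\label{hard}
The problem $\Pi$ reduces in polynomial time to finding an $r$-approximate solution of \MS$(\B)$.
\end{proposition}

\begin{proof}
Let $x$ have a witness. We may assume $|x|\geq2|B|$, since shorter inputs can be tabulated. Let $\G$ be the network of Lemma~\ref{rules}(d), and let $m^*$ be the number of constraints of $\A(\G)$. Form $\A$ by adding $J$ new variables, each with the single constraint $Z$. Then $m=m^*+J$.

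We first show that $\Opt=m$. Give the cells ordinary labels whose values satisfy $\varphi_x$, so that all guards hold. By Lemma~\ref{rules}(b), at least $|B|$ cells are not targets. Relabel some of these so that every ordinary label and every weak label occurs. The guards still hold, so by \eqref{count} all bundles are fully satisfied. Finally, put the $J$ shift labels on the new variables.

An $r$-approximate surjective solution $h$ therefore has $\Val(h)\geq rm>rm^*$. Suppose that its values, with $*$ read as $0$, satisfy at most a fraction $\rho$ of the clauses of $\varphi_x$. If some guard is touched, Lemmas~\ref{guards} and~\ref{upper} give
$$\Val(h)\leq rm^*-g+J\leq rm^*.$$
If no guard is touched, then no guard holds. By surjectivity, at least $J$ variables have weak labels. Each of them is either counted by $W$ in Lemma~\ref{upper} or violates its constraint $Z$. So again $\Val(h)\leq rm^*$. Both cases are impossible, and Theorem~\ref{pcp} recovers a witness from the values of $h$.
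\end{proof}

\section{Approximability at the threshold}

We turn to arbitrary instances. We show that an instance yields an excess proportional to its distance from a network, and that faulty cells yield a further excess. We then show that surjectivity is cheap when both kinds of defect are rare.

We use the following source of bits. Give the variables distinct names in $\{0,1\}^{\lceil\log_2n\rceil}$, and take their inner products modulo 2 with a uniformly random vector. Two distinct variables receive different bits with probability $1/2$. There are at most $2n$ outcomes, so a deterministic algorithm can try them all.

\subsection{Finding a network}

\begin{lemma}\label{decode}
Given an instance $\A$, one can compute in polynomial time a network $\G$ on its variables and an assignment $h_1$ such that
$$\exc_{\A}(h_1)\geq\frac{D}{6N^3},$$
where $D$ is the number of constraints that belong to exactly one of $\A$ and $\A(\G)$. The assignment $h_1$ uses only quiet signals and no weak labels.
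\end{lemma}

\begin{proof}
Say that a constraint is \emph{owned} by its first variable. Give all variables quiet signals with random bits. Then give each variable a label with that signal, ordinary or shift, which satisfies as many of its own constraints as possible. These choices do not interact, because a constraint depends on the other variables only through their signals.

Every constraint $Z$ is satisfied and contributes $1-r\geq1/N$ to the excess. This pays for deleting it, and we ignore these constraints from now on.

Fix a variable $v$. Let $u$ be the number of constraints $U_i(v)$ in $\A$. Since constraints are not repeated,
\begin{equation}\label{simple}
u\leq g.
\end{equation}
A constraint $R_{s,c}(v,v_1,\dots,v_k)$ lies in \emph{slot} $s$ and has \emph{content} $(c,v_1,\dots,v_k)$. Its view consists of $c$ and the signals of $v,v_1,\dots,v_k$. Let $d_s$ be the number of constraints owned by $v$ in slot $s$, and let $d_s(\pi)$ be the number of those with view $\pi$. Put
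$$d=\sum_sd_s,\qquad \tau=u-\frac{d}{N-1}.$$
Let $e$ be the excess obtained on these $u+d$ constraints.

\medskip\noindent\emph{A lower bound on $e$.} The average excess of the $N-1$ available shift labels is
$$\frac{p}{N-1}\,d-r(u+d)=-r\tau.$$

All views that occur have budget $p$. So an ordinary label may select, separately for each $\pi$, any fraction $\theta=(p-1)/(N-1)$ of the slots. Select a set $\lambda(\pi)$ of slots with the largest counts $d_s(\pi)$, and let $\mu(\pi)$ be the smallest selected count. Then
\begin{align*}
\sum_{s\in\lambda(\pi)}d_s(\pi)-\theta\sum_{s\in S}d_s(\pi)
={}&(1-\theta)\sum_{s\in\lambda(\pi)}\bigl(d_s(\pi)-\mu(\pi)\bigr)\\
&+\theta\sum_{s\notin\lambda(\pi)}\bigl(\mu(\pi)-d_s(\pi)\bigr).
\end{align*}
All terms on the right are nonnegative, and both $\theta$ and $1-\theta$ are at least $1/N$. Put
$$E=\sum_{s}\sum_{\pi}|d_s(\pi)-\mu(\pi)|.$$
Since $u+\theta d-r(u+d)=(1-r)\tau$, we obtain
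$$e\geq\max\{-r\tau,\ (1-r)\tau+E/N\}.$$
This gives $e\geq|\tau|/N$. Averaging the two bounds with weights $1-r$ and $r$ gives $e\geq E/N^2$. So if $\eta$ denotes the expectation of $E+|\tau|$ over the bits, then
\begin{equation}\label{gain}
\mathbb{E}[e]\geq\frac{\eta}{2N^2}.
\end{equation}

\medskip\noindent\emph{An upper bound on the distance.} We claim that at most $3N\eta$ insertions and deletions turn the constraints owned by $v$ into the empty set or into one bundle. Take an outcome of the bits with $E+|\tau|\leq\eta$, and let $\mu$ be the integer $\sum_\pi\mu(\pi)$ for that outcome. Then
$$\sum_s|d_s-\mu|\leq\eta\qquad\text{and}\qquad|\mu g-u|\leq\eta.$$

If $\mu=0$, then $u+d\leq2\eta$, and we delete everything. If $\mu\geq2$, then \eqref{simple} gives $\mu g\leq2\eta$. Thus $u+d\leq\mu Ng+\eta\leq(2N+1)\eta$, and we again delete everything. We do the same if $\mu=1$ and $\eta\geq|S|/2$, since then $u+d\leq2|S|+\eta\leq5\eta$.

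It remains to consider $\mu=1$ and $\eta<|S|/2$. Call a slot \emph{single} if $d_s=1$. At most $\eta$ slots are not single, and together they contain at most $2\eta$ constraints. Choose a most frequent content among the single slots, and let $a$ be the number of single slots with another content. At least $a|S|/2$ ordered pairs of single slots have different contents. Each such pair has different views with probability at least $1/2$.

On the other hand, in any outcome, a pair with different views includes a slot $s$ with $d_s(\pi)\neq\mu(\pi)$ for some $\pi$. There are at most $E$ such slots, and so at most $2|S|E$ such pairs. Taking expectations gives $a|S|/4\leq2|S|\eta$, that is, $a\leq8\eta$.

To obtain the bundle with the chosen content, we insert at most $\eta$ unary constraints, delete at most $2\eta+a$ other constraints, and insert at most $\eta+a$. The total is at most $20\eta\leq3N\eta$, which proves the claim.

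\medskip
For each $v$, choose the nearest among the empty set and the bundles whose content occurs at $v$. This defines $\G$. By the claim and \eqref{gain}, the expected total excess is at least $D/(6N^3)$. Let $h_1$ be the assignment for the best outcome.
\end{proof}

\begin{corollary}\label{easy}
\MC$(\B)$ has a polynomial-time $r$-approximation algorithm.
\end{corollary}

\begin{proof}
The assignment $h_1$ has nonnegative excess.
\end{proof}

For the rest of this section, $\G$ and $D$ are those of Lemma~\ref{decode}, and $\Delta$ is the number of faulty cells of $\G$.

\begin{definition}
An assignment is \emph{honest} if it satisfies the following conditions. It uses no weak label. Only faulty cells have their alarm on. Only neighbors of faulty cells make claims, and these claims are true. Every guard either holds or is untouched.
\end{definition}

The assignment $h_1$ is honest and touches no guard.

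\begin{lemma}\label{faults}
One can compute in polynomial time an honest assignment $h_2$ that touches no guard and has $\exc_{\A}(h_2)\geq g\Delta/2-D$.
\end{lemma}

\begin{proof}
Use ordinary labels with random bits and value $*$. Turn on the alarms of the faulty cells, and let their neighbors make their true claims. No cell lies. A faulty cell always sees a fault if it has a forbidden color, a forbidden pair of colors, or a neighbor that is not a cell. Otherwise two elements that should be equal are distinct, and it sees a fault with probability at least $1/2$. So for some outcome the scores sum to at least $\Delta/2$. By \eqref{count}, the excess on $\A(\G)$ is then at least $g\Delta/2$. Passing to $\A$ changes it by at most $D$.
\end{proof}

\subsection{Achieving surjectivity}

The loss in Lemma~\ref{crude} grows with $|B|$ and is far larger than the gain from one faulty cell. The next lemma removes this dependence.

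\begin{lemma}\label{repair}
Suppose that $n\geq36|B|$ and $D+\Delta\leq n/(28(k+1))$. An honest assignment can be made surjective in polynomial time with a loss of at most $J$ if it touches no guard, and of at most $J+JNg$ in general.
\end{lemma}

\begin{proof}
Exclude the following variables:
\begin{itemize}
\item those in the $D$ constraints on which $\A$ and $\A(\G)$ differ;
\item those in the tuple of a faulty cell, or of a cell that is a neighbor of a faulty cell;
\item all targets.
\end{itemize}
By Lemma~\ref{rules}(b), this excludes at most
$$(k+1)D+5(k+1)\Delta+n/2+2q\Delta\leq3n/4$$
variables. Each remaining variable has at most four neighbors, and by Lemma~\ref{rules}(a) is not its own neighbor. The neighbor relation on the remaining variables thus defines a loopless graph in which every nonempty subgraph has a vertex of degree at most 8. The greedy algorithm finds an independent set of size at least $n/36$. Choose $|B|$ of its members, call this set $I$, and relabel $I$ bijectively with $B$.

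No guard changes its state. The views of the faulty cells are unchanged, so no positive term of a score is lost.

No negative term appears either. A cell that makes a claim is a neighbor of a faulty cell or belongs to $I$. In the first case its view is unchanged, so it does not lie. In the second case none of its neighbors belongs to $I$. None of them is faulty, since by Lemma~\ref{rules}(a) the cell would then lie in the tuple of a faulty cell. So none of its neighbors has its alarm on.

Hence no budget decreases. By \eqref{count}, the only possible losses on $\A(\G)$ are 1 for each of the $J$ weak labels, and at most $Ng$ for each of the $J$ shift labels that is put on a cell whose guard holds. The change in value on $\A$ is the same, because $I$ avoids the constraints on which the two instances differ.
\end{proof}

\begin{proposition}\label{algorithm}
With an oracle for $\Pi$, an $r$-approximate solution of \MS$(\B)$ can be computed in polynomial time.
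\end{proposition}

\begin{proof}
If $m$ is bounded by a constant, only boundedly many variables occur in constraints, and exhaustive search finds an optimal solution. So we may assume that $m$ exceeds a large constant depending on $\B$. Since constraints are not repeated, $n$ is then large as well.

Compute $\G$, $h_1$ and $h_2$. Let $h$ be the better of the two assignments, and let $e\geq0$ be its excess. Lemmas~\ref{decode} and~\ref{faults} give $D\leq6N^3e$ and $\Delta\leq g\Delta/2\leq e+D$. Hence
$$e\geq\frac{D+\Delta}{13N^3}.$$
We apply the first of the following cases that occurs.

\medskip\noindent\emph{Case 1: $D+\Delta>n/(28(k+1))$.} Apply Lemma~\ref{crude} to $h$. Since $m\leq Ngn+D$, the loss is at most $(k+1)|B|(Ng+D/n)$. For large $n$ this is at most $(D+\Delta)/(13N^3)$, so the excess stays nonnegative.

\medskip
In the remaining cases Lemma~\ref{repair} is available.

\medskip\noindent\emph{Case 2: $D\geq D_0$ or $\Delta\geq1$.} If $D\geq D_0$, then $e\geq D_0/(6N^3)=J$. Otherwise $e\geq g/2-D_0=J$. Lemma~\ref{repair} turns $h$ into a surjective assignment with nonnegative excess.

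\medskip
Now $D<D_0$ and $\Delta=0$. Partition the cells as in Lemma~\ref{rules}(c). For each part, ask the oracle for a witness for its word $x$, and verify the answer.

\medskip\noindent\emph{Case 3: some word $x$ has a witness.} Compute a satisfying assignment of $\varphi_x$, and use it as the values of the corresponding cells in that part. Give all other variables the value $*$. Use ordinary labels throughout, without alarms or claims. The guards in the chosen part hold and all others are untouched, so this assignment is honest. Each cell of the part contributes $(N-p)g\geq2g$ to the excess on $\A(\G)$, and every other cell contributes 0. After Lemma~\ref{repair}, the excess on $\A$ is at least
$$2g(N^2+1)-D_0-J-JNg\geq2g-D_0-J>0.$$

\medskip\noindent\emph{Case 4: no word has a witness.} This includes the case where there are no cells. By Theorem~\ref{pcp}, Lemma~\ref{guards} applies to every part under every assignment. By Lemma~\ref{upper}, no assignment has positive excess on $\A(\G)$. Therefore $\Opt\leq rm+D_0$. Lemma~\ref{repair} turns $h$ into a surjective assignment of value at least $rm-J$. Since $r<1$ and $m$ is large, this is at least $r(rm+D_0)\geq r\cdot\Opt$.
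\end{proof}

\section{No complexity dichotomy at the threshold}

We can now assemble the main result and derive its consequences. Throughout this section, instances have no weighted or repeated constraints.

\begin{proof}[Proof of Theorem~\ref{main}]
The first statement is Corollary~\ref{easy} together with Proposition~\ref{above}. The second is Proposition~\ref{hard} together with Proposition~\ref{algorithm}.
\end{proof}

\begin{corollary}
Assume $\mathrm{P}\neq\mathrm{NP}$, and let $r\in(0,1)$ be rational. Among the finite structures $\B$ for which \MC$(\B)$ has threshold $r$ and achieves it, each of the following occurs:
\begin{enumerate}
\item \MS$(\B)$ is $r$-approximable in polynomial time;
\item $r$-approximating \MS$(\B)$ is NP-hard;
\item neither of these holds.
\end{enumerate}
Moreover, no algorithm decides, given such a structure, whether the first case holds.
\end{corollary}

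\begin{proof}
For the first two cases, let $\Pi$ be a trivial problem and satisfiability, respectively. For the third, Ladner's construction \cite{Ladner} gives a language in NP that is neither in P nor NP-hard under Turing reductions. It consists of the satisfiable formulas whose length lies in a suitable set, decidable in time polynomial in that length. Encode formulas so that substituting a constant for a variable preserves the length. Finding a satisfying assignment for a member of the language is then equivalent to deciding the language, and we take this search problem as $\Pi$.

For the last statement, let $M$ be a Turing machine. Let the witnesses of a formula $x$ be its satisfying assignments if $M$ halts on the empty input within $|x|$ steps, and let $x$ have no witness otherwise. This search problem is NP-hard if $M$ halts, and trivial if it does not. The structure $\B$ can be computed from a clocked verifier for $\Pi$, and hence from $M$.
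\end{proof}

\begin{corollary}
For every rational $r\in(0,1)$ there is a finite structure $\B$ such that \MS$(\B)$ has the following properties.
\begin{enumerate}
\item Every ratio below $r$ can be achieved in deterministic polynomial time, and every ratio above $r$ is NP-hard.
\item A bounded-error quantum polynomial-time algorithm finds an $r$-approximate solution of every instance.
\item A bounded-error classical polynomial-time algorithm does so if and only if integers can be factored in randomized polynomial time.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $\Pi$ be integer factorization. The first statement follows from Theorem~\ref{main} and the two reductions of Bach and Zhou recalled in the introduction. The other two follow from Theorem~\ref{main} and Shor's algorithm \cite{Shor}. Error probabilities are reduced by repetition, keeping a verified factorization or the best surjective solution.
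\end{proof}

\begin{remark}
If constraints may be weighted or repeated, the lower bounds of Section 6 still hold. We do not claim Proposition~\ref{algorithm} in that model, because its proof relies on inequality \eqref{simple}.
\end{remark}

\section{Further research}

Inequality \eqref{simple} is what prevents a variable from owning a mixture of several bundles. With weights, two networks can be superposed on the same variables, and our template no longer rewards this.

\begin{open}
Does Theorem~\ref{main} hold when constraints may be weighted or repeated?
\end{open}

Theorem~\ref{boolean} shows that NP-hardness at a threshold below 1 already occurs on two elements, whereas our general construction needs many labels.

\begin{open}
Is there a dichotomy at the threshold on the Boolean domain? Does Theorem~\ref{main} hold, for some $r$, on a 3-element domain?
\end{open}

Our algorithm also uses $r<1$ in an essential way: satisfying an unwanted constraint creates excess, which then pays for surjectivity. Exact optimization offers no such slack.

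\begin{open}
Is every NP search problem polynomial-time equivalent to solving some \MS$(\B)$ exactly?
\end{open}

\end{document}
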